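# A Short Proof of Benign Overfitting in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Long, Lugosi and Tsigler showed that two effective ranks of the covariance determine when the minimum norm interpolant of noisy data predicts well. We give a short proof of their theorem, including all of its lower bounds, under the original assumptions. One application of the triangle inequality bounds both the bias and the noise absorbed by each high-variance direction. Two applications of the Cauchy–Schwarz inequality give the matching lower bound on the noise term, using only fourth moments. The lower bound on the signal term comes from a single coordinate. The proof uses no matrix inversion identity, eigenvalue interlacing, chaining or packing argument, and quotes only the standard facts about nets of a sphere.

## 1 Introduction

A linear predictor can reproduce every noisy label in its training sample and still be nearly optimal on new data. Bartlett, Long, Lugosi and Tsigler [1] identified when this happens for the interpolant of least norm. They split the spectrum of the covariance at an index $k^*$ and showed that, with $n$ examples, the price of fitting the noise is of order
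$$
\frac{k^*}{n}+\frac{n}{R_{k^*}},
$$
where $R_{k^*}$ is an effective rank of the spectrum beyond $k^*$. They also bounded the error due to the signal from above and below.

In this paper we prove their theorem by elementary arguments. The upper bound rests on the fact that a vector with small norm and small predictions on the sample also has small predictions on new data. For vectors orthogonal to the sample, this bounds the bias. For vectors in its span, it shows that no single direction absorbs more than a constant times $1/n$ of the noise variance. We use that estimate for the first $k^*$ directions, and a direct norm bound for the rest.

The lower bound rests on a converse: a direction that is close to the span of the sample must absorb noise. To show that a direction is close to the span, it is enough to exhibit one vector of the span that is correlated with it. No inverse matrix has to be analyzed.

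Several authors have revisited the theorem. Tsigler and Bartlett [6] replaced the column-by-column analysis of the upper bound in [1] by block matrix identities. Their results cover ridge regression and give finer bounds on the bias, and their lower bound on the noise term keeps the argument of [1]. Lecué and Shang [5] obtained refinements by writing the interpolant as a ridge estimator plus an overfitting component and using the Dvoretzky–Milman theorem. Koehler, Zhou, Sutherland and Srebro [4] recovered the sufficient conditions for consistency, for gaussian data, from the gaussian minimax theorem. Barzilai and Shamir [2] used duality to treat general norms with subgaussian data, with different rates.

Our argument owes the most to three sources. The split of the spectrum, and the concentration of the Gram matrix of its tail, come from [1]; the three events on which we prove the upper bound also appear in [6]. Chinot and Lerasle [3] bounded the risk of the interpolant through its norm and its predictions on the sample, for gaussian data, using a deviation inequality for quadratic processes. Inequality (6) below is an elementary form of their step. Their bound allows arbitrary noise, so its noise term does not tend to zero. We recover the sharp rate by applying it to one direction at a time. Finally, the two steps of Lemma 8 are rigorous one-sided analogues of formulas that Simon, Dickens, Karkada and DeWeese [7] derived heuristically in terms of what they call learnability.

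Section 2 fixes the setting, and Section 3 states the theorem. Section 4 compares the proof with earlier ones, and Section 5 gives it. Two standard concentration lemmas are proved in the appendix.

## 2 Definitions and Notation

Let $\mathbb H$ be a separable Hilbert space, with inner product written $u^\top v$. A real random variable $\eta$ is *$\nu$-subgaussian* if $\mathbb E e^{h\eta}\le e^{\nu h^2/2}$ for all $h\in\mathbb R$. Such a variable has mean zero and variance at most $\nu$.

**Definition 1 (Linear regression).** Let $\Sigma=\sum_i\lambda_ie_ie_i^\top$, where the $e_i\in\mathbb H$ are orthonormal and $\lambda_1\ge\lambda_2\ge\cdots>0$ is a finite or infinite summable sequence. The sample consists of $n$ independent copies of a pair
$$
x=\sum_i\sqrt{\lambda_i}\,\zeta_ie_i,\qquad y=x^\top\theta^*+\varepsilon,
$$
where

1. the $\zeta_i$ are independent and $\sigma_x^2$-subgaussian, with variance one (so $\sigma_x\ge1$);
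2. given $x$, the noise $\varepsilon$ is $\sigma_y^2$-subgaussian, with variance at least $\sigma^2$;
3. $\operatorname{rank}\Sigma>n$.

With $\|u\|_\Sigma^2=u^\top\Sigma u$, the excess risk of $\theta$ is $R(\theta)=\|\theta-\theta^*\|_\Sigma^2$.

This is the setting of [1], except that the third condition is a consequence of the almost sure rank condition imposed there.

Let $X:\mathbb H\to\mathbb R^n$ have rows $x_1^\top,\dots,x_n^\top$, and write the labels as $\boldsymbol y=X\theta^*+\boldsymbol\varepsilon$. Define $z_i\in\mathbb R^n$ by $Xe_i=\sqrt{\lambda_i}\,z_i$. All entries of all the $z_i$ are independent and $\sigma_x^2$-subgaussian, with variance one.

**Definition 2 (Minimum norm estimator).** The estimator is $\hat\theta=X^\dagger\boldsymbol y$, where $X^\dagger$ is the pseudoinverse of $X$.

We write $P=X^\dagger X$ for the orthogonal projection onto the span of $x_1,\dots,x_n$, and $A=XX^\top=\sum_i\lambda_iz_iz_i^\top$. When $A$ is invertible, $X^\dagger=X^\top A^{-1}$.

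**Definition 3 (Effective ranks).** For $0\le k<\operatorname{rank}\Sigma$, let
$$
s_k=\sum_{i>k}\lambda_i,\qquad r_k=\frac{s_k}{\lambda_{k+1}},\qquad R_k=\frac{s_k^2}{\sum_{i>k}\lambda_i^2}.
$$

## 3 Main Results

We state the theorem of [1] with explicit constants, which we have not tried to optimize.

**Theorem 4.** *Let $b=10^5\sigma_x^4$, $c=64b^3$, and $k^*=\min\{k\ge0:r_k\ge bn\}$, with $\min\emptyset=\infty$.*

1. *Suppose $k^*<n/b$, and let $\delta\in(0,1)$ satisfy $\log(1/\delta)\le n/b$. With probability at least $1-\delta$,*
$$
R(\hat\theta)\le14\,\|\theta^*\|^2\,\frac{s_{k^*}}{n}+512\,\sigma_x^2\sigma_y^2\log\frac3\delta\left(\frac{k^*}{n}+\frac{n}{R_{k^*}}\right).
$$

2. *If $k^*\ge n/b$, then $\mathbb ER(\hat\theta)\ge\sigma^2/c$. If $k^*<n/b$, then*
$$
\mathbb ER(\hat\theta)\ge\frac{\sigma^2}{c}\left(\frac{k^*}{n}+\frac{n}{R_{k^*}}\right).
$$

3. *Let $x\sim\mathcal N(0,\Sigma)$ with $r_0\ge10^5n$, let $\theta^*=te_1$ with $t\ge0$, and let the noise be centered gaussian, of any variance, and independent of $x$. With probability at least $1/4$,*
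$$
R(\hat\theta)\ge\tfrac14\|\theta^*\|^2\|\Sigma\|.
$$

### 3.1 Recovering the Original Statement

Theorem 4 of [1] follows with the same $b$ and $c$, and with its constant $c_1$ equal to $b$. The signal term there is
$$
c\|\theta^*\|^2\|\Sigma\|\max\left\{\sqrt{\frac{r_0}{n}},\ \frac{r_0}{n},\ \sqrt{\frac{\log(1/\delta)}{n}}\right\},
$$
which dominates ours because $s_{k^*}\le\|\Sigma\|r_0$. Its last assertion is that, for some $\theta^*$ of any prescribed norm, $R(\hat\theta)\ge\|\theta^*\|^2\|\Sigma\|/a_1$ with probability at least $1/4$ in the gaussian model, whenever $n\ge n_0$ and $r_0\ge a_2n\log(1+r_0)$. Since $\log(1+r_0)\ge\log2>1/2$, Part 3 gives this with $a_1=4$, $a_2=2\cdot10^5$ and $n_0=1$. We claim no novelty for the smaller signal term or for the removal of the logarithm; compare the bias bounds in [3, 6].

The noise term in [1] has $\log(1/\delta)$ in place of $\log(3/\delta)$. For $\delta\le1/2$ we have $\log(3/\delta)\le3\log(1/\delta)$, so Part 1 gives the bound as printed. For $\delta$ near one the printed form is false, and an adjustment like ours is necessary. To see this, take $\theta^*=0$, independent random signs as noise, and $x\sim\mathcal N(0,I_p)$ with $p$ large enough that $k^*=0$. Then $R(\hat\theta)=\boldsymbol\varepsilon^\top A^{-1}\boldsymbol\varepsilon\ge n/\operatorname{tr}A$, so Markov's inequality for $(\operatorname{tr}A)^2$ gives $\Pr(R(\hat\theta)\le h)=O(h^2)$ as $h\to0$. A bound proportional to $\log(1/\delta)$ therefore holds with probability $O((1-\delta)^2)$, which is less than $1-\delta$ as $\delta\to1$.

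## 4 Earlier proofs

The table lists what each step requires in [1] and [6], and what replaces it here.

| Step | Earlier argument | This paper |
|---|---|---|
| Signal, upper bound | The Koltchinskii–Lounici theorem on sample covariance operators [1], or block identities with four error terms [6] | Inequality (6) on the kernel of $X$ |
| Noise, upper bound | A Sherman–Morrison formula for each leading column [1], or block identities [6] | Inequality (6) on the range of $X^\dagger$ |
| Noise, lower bound | Sherman–Morrison, eigenvalue bounds for leave-one-out matrices, concentration of projections on their eigenspaces, and a lemma for summing dependent terms [1, 6] | One test vector and Cauchy–Schwarz, with no concentration |
| Signal, lower bound | Reduction to quantized labels and a packing argument [1], or random signs and leave-one-out matrices [6] | The first coordinate of $\hat\theta-\theta^*$ |

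The longer arguments also yield facts beyond the theorem, which we do not reprove. These include a lower bound on the noise term that holds with high probability over $X$, and bias bounds that depend on the direction of $\theta^*$.

## 5 Proof

### Outline

The error splits as
$$
\hat\theta-\theta^*=-(I-P)\theta^*+X^\dagger\boldsymbol\varepsilon. \tag{1}
$$
Define $m_i=\sqrt{\lambda_i}\,(X^\dagger)^\top e_i\in\mathbb R^n$ and $T=\sum_i\|m_i\|^2$. Thus $\|m_i\|^2$ measures the noise absorbed by direction $i$, and $T$ is the trace term $\operatorname{tr}(C)$ of [1]. Directly from the definitions,
$$
\|X^\dagger v\|_\Sigma^2=\sum_i(m_i^\top v)^2\quad(v\in\mathbb R^n),
\qquad
\|Pe_i\|^2=e_i^\top X^\dagger Xe_i=m_i^\top z_i. \tag{2}
$$
When $A$ is invertible, $m_i=\lambda_iA^{-1}z_i$. We use the first identity in (2) to bound $\|m_i\|$ from above, and the second to bound it from below.

### Concentration

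We need two standard facts, both proved in Appendix A.

**Lemma 5.** *Let $\eta_1,\eta_2,\dots$ be $\nu$-subgaussian, not necessarily independent, and let $a_i\ge0$ sum to one. Then*
$$
\mathbb E\exp\Big(\frac1{4\nu}\sum_ia_i\eta_i^2\Big)\le\sqrt2
\qquad\text{and}\qquad
\mathbb E\big[\eta_1^4e^{\eta_1^2/(8\nu)}\big]\le200\nu^2.
$$

**Lemma 6.** *Let $\xi_1,\xi_2,\ldots\in\mathbb R^d$ be independent, with independent $\sigma_x^2$-subgaussian entries of variance one. Let $a_i>0$ have a finite sum $S$, and suppose $r=S/\max_ia_i\ge bd$. With probability at least $1-e^{-r/b}/6$,*
$$
\frac S2I_d\preceq\sum_ia_i\xi_i\xi_i^\top\preceq\frac{3S}2I_d.
$$

Suppose that $k\le n/b$ and $r_k\ge bn$. Then each of the following fails with probability at most $e^{-n/b}/6$:
$$
\|Xu\|^2\ge\frac n2\|u\|_\Sigma^2\quad\text{for all }u\in\operatorname{span}(e_1,\dots,e_k), \tag{3}
$$
$$
\frac{s_k}2I_n\preceq\sum_{i>k}\lambda_iz_iz_i^\top\preceq\frac{3s_k}2I_n, \tag{4}
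$$
$$
\sum_{i>k}\lambda_i^2\|z_i\|^2\le16\sigma_x^2\,n\sum_{i>k}\lambda_i^2. \tag{5}
$$
For (3), which is trivial if $k=0$, apply Lemma 6 with unit weights to the $n$ rows of the matrix $[z_1,\dots,z_k]$. For (4), apply it to the $z_i$ with weights $\lambda_i$, $i>k$. For (5), apply Lemma 5 to each of the $n$ independent examples, with weights proportional to $\lambda_i^2$, $i>k$. Markov's inequality then bounds the failure probability by $2^{n/2}e^{-4n}\le e^{-n}/6$.

### Upper bounds on the bias and the trace term

The next lemma is deterministic.

**Lemma 7.** *If $r_k\ge n$ and (3)–(5) hold, then*
$$
\|(I-P)\theta^*\|_\Sigma^2\le\frac{7s_k}{n}\|\theta^*\|^2
\qquad\text{and}\qquad
T\le\frac{18k}{n}+\frac{64\sigma_x^2\,n}{R_k}.
$$

*Proof.* Write any $u\in\mathbb H$ as $u'+u''$, where $u'$ is its projection onto $\operatorname{span}(e_1,\dots,e_k)$. The upper bound in (4) gives $\|Xu''\|^2\le\frac32s_k\|u\|^2$. By (3) and the triangle inequality,
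$$
n\|u'\|_\Sigma^2\le2\|Xu-Xu''\|^2\le4\|Xu\|^2+6s_k\|u\|^2.
$$
Also $n\|u''\|_\Sigma^2\le n\lambda_{k+1}\|u\|^2\le s_k\|u\|^2$. Adding the two bounds gives
$$
n\|u\|_\Sigma^2\le4\|Xu\|^2+7s_k\|u\|^2\qquad\text{for all }u\in\mathbb H. \tag{6}
$$

For $u=(I-P)\theta^*$ we have $Xu=0$ and $\|u\|\le\|\theta^*\|$, which proves the first claim.

Now let $u=X^\dagger v$ for a unit vector $v\in\mathbb R^n$. By (4), $A\succeq\frac12s_kI_n$, so $Xu=v$ and $\|u\|^2=v^\top A^{-1}v\le2/s_k$. Then (2) and (6) give $n(m_i^\top v)^2\le4+14$. Hence $\|m_i\|^2\le18/n$ for every $i$. We use this for $i\le k$. For $i>k$ we use $\|m_i\|=\lambda_i\|A^{-1}z_i\|\le2\lambda_i\|z_i\|/s_k$, and sum the squares with (5). ∎

*Proof of Theorem 4, Part 1.* Take $k=k^*$. Then (3)–(5) all hold, except with probability at most $e^{-n/b}/2\le\delta/2$. Given $X$, each variable $m_i^\top\boldsymbol\varepsilon/\|m_i\|$ with $m_i\ne0$ is $\sigma_y^2$-subgaussian. Lemma 5 with weights $\|m_i\|^2/T$, together with (2) and Markov's inequality, shows that
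$$
\|X^\dagger\boldsymbol\varepsilon\|_\Sigma^2\le4\sigma_y^2\,T\log(3/\delta),
$$
except with probability at most $\sqrt2\,\delta/3<\delta/2$. By (1), $R(\hat\theta)\le2\|(I-P)\theta^*\|_\Sigma^2+2\|X^\dagger\boldsymbol\varepsilon\|_\Sigma^2$, and Lemma 7 finishes the proof. ∎

### Lower bound on the trace term

The following is a counterpart in expectation of [1, Lemma 14], whose proof has a Cauchy–Schwarz step like (7) for a leave-one-out matrix. Subgaussianity enters only through the bound $\mathbb E\zeta_i^4\le200\sigma_x^4\le b$ from Lemma 5.

**Lemma 8.** *Let $0\le k\le n$, and let $i$ be an index for which $J=\{1,\dots,k\}\setminus\{i\}$ has at most $n/2$ elements. Then*
$$
\mathbb E\|m_i\|^2\ge\frac1{64n}\min\left\{\frac1b,\frac{n\lambda_i}{s_k}\right\}^2.
$$

*Proof.* Let $p_i=\mathbb E\|Pe_i\|^2$. By (2) and Cauchy–Schwarz,
$$
p_i^2=\big(\mathbb E\,m_i^\top z_i\big)^2\le n\,\mathbb E\|m_i\|^2. \tag{7}
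$$
To bound $p_i$ from below, let $w$ be the projection of $z_i$ onto the orthogonal complement of $\{z_j:j\in J\}$. That subspace is independent of $z_i$ and has dimension at least $n/2$. Therefore
$$
n/2\le\mathbb E\|w\|^2\le n,\qquad\mathbb E\|w\|^4\le\mathbb E\|z_i\|^4\le bn^2.
$$
Our test vector is $g=X^\top w$, with coordinates $e_j^\top g=\sqrt{\lambda_j}\,z_j^\top w$. Coordinate $i$ equals $\sqrt{\lambda_i}\,\|w\|^2$, and the coordinates in $J$ vanish. For every other $j$, we have $j>k$ and $z_j$ is independent of $w$, so $\mathbb E(z_j^\top w)^2=\mathbb E\|w\|^2\le n$. Hence
$$
\mathbb E\,e_i^\top g\ge\frac n2\sqrt{\lambda_i},\qquad\mathbb E\|g\|^2\le bn^2\lambda_i+ns_k.
$$
Since $g$ lies in the span of the sample, $e_i^\top g=(Pe_i)^\top g$. A second application of Cauchy–Schwarz gives
$$
p_i\ge\frac{(\mathbb E\,e_i^\top g)^2}{\mathbb E\|g\|^2}\ge\frac1{4\big(b+s_k/(n\lambda_i)\big)}\ge\frac18\min\left\{\frac1b,\frac{n\lambda_i}{s_k}\right\}.
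$$
Substitute this in (7). ∎

*Proof of Theorem 4, Part 2.* Given $X$, the entries of $\boldsymbol\varepsilon$ are independent and centered, with variance at least $\sigma^2$. So (1) and (2) give $\mathbb ER(\hat\theta)\ge\sigma^2\,\mathbb ET$.

Take $k=\min\{k^*,\lceil n/2\rceil\}$. For $1\le i\le k$ we have $|J|=k-1\le n/2$. Since $k-1<k^*$, we also have $s_k\le s_{k-1}<bn\lambda_k\le bn\lambda_i$. Lemma 8 therefore gives
$$
\sum_{i\le k}\mathbb E\|m_i\|^2\ge\frac{k}{64b^2n}. \tag{8}
$$
If $k^*\ge n/b$, then $k\ge n/b$, and the right side is at least $1/c$.

If $k^*<n/b$, then $k=k^*\le n/2$, so Lemma 8 applies to every $i>k$ as well. For these indices $n\lambda_i/s_k\le n/r_k\le1/b$, and so
$$
\sum_{i>k}\mathbb E\|m_i\|^2\ge\sum_{i>k}\frac{n\lambda_i^2}{64s_k^2}=\frac n{64R_k}.
$$
Adding (8) completes the proof. ∎

### Lower bound on the signal term

*Proof of Theorem 4, Part 3.* Here we may take $\sigma_x=1$, so that $r_0\ge bn$. By Lemma 6, $A\succeq\frac12s_0I_n$ with probability at least $5/6$. By Markov's inequality, $\|z_1\|^2\le3n$ with probability at least $2/3$. With probability at least $1/2$ both hold, and then
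$$
e_1^\top Pe_1=\lambda_1z_1^\top A^{-1}z_1\le\frac{6n}{r_0}\le\frac12.
$$
Given $X$, the variable $e_1^\top X^\dagger\boldsymbol\varepsilon$ is symmetric, so it is nonpositive with probability at least $1/2$. By (1), with probability at least $1/4$ we have $e_1^\top(\hat\theta-\theta^*)\le-t/2$, and hence $R(\hat\theta)\ge\lambda_1t^2/4$. ∎

## 6 Conclusions and Further Work

The characterization of benign overfitting in [1] follows from two elementary estimates, inequality (6) and the test vector bound of Lemma 8. They also explain the form of the answer. Each of the first $k^*$ directions keeps a constant fraction of its squared length, on average, when projected onto the sample, and it costs order $1/n$. A later direction keeps a fraction of order at least $n\lambda_i/s_{k^*}$, and it costs the square of that fraction divided by $n$.

The lower bound on the noise term holds whenever the coordinates are independent and centered, with unit variance and fourth moments at most $b$. Lemma 7 applies to any design satisfying (3)–(5). It would be interesting to find a test vector that works for dependent features, such as those of a kernel.

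## A Proof of the concentration lemmas

Both arguments are textbook ones. The second is Bernstein's method combined with a net, as in [8] and [1, Lemma 9].

*Proof of Lemma 5.* Let $\eta$ be $\nu$-subgaussian and let $\gamma$ be an independent standard gaussian. Then
$$
\mathbb Ee^{\eta^2/(4\nu)}=\mathbb Ee^{\gamma\eta/\sqrt{2\nu}}\le\mathbb Ee^{\gamma^2/4}=\sqrt2.
$$
The first claim follows by convexity of the exponential. For the second, the inequality $q^2\le2e^q$ for $q\ge0$ gives $\eta^4\le128\nu^2e^{\eta^2/(8\nu)}$, and $128\sqrt2\le200$. ∎

*Proof of Lemma 6.* Rescale so that $\max_ia_i=1$. Then $S=r$ and $\sum_ia_i^2\le r$. The matrix series converges almost surely, since its trace has finite mean. Let $W=\sum_ia_i(\xi_i\xi_i^\top-I_d)$.

For a unit vector $v$, the variables $\eta_i=v^\top\xi_i$ are independent and $\sigma_x^2$-subgaussian, with variance one. The inequality $e^q\le1+q+\frac12q^2e^{|q|}$ and Lemma 5 give
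$$
\mathbb Ee^{h(\eta_i^2-1)}\le e^{-h}\big(1+h+100\sigma_x^4h^2\big)\le e^{100\sigma_x^4h^2}\qquad\text{for }|h|\le\frac1{8\sigma_x^2}.
$$
By independence, and Fatou's lemma if the sum is infinite, $\mathbb Ee^{hv^\top Wv}\le e^{100\sigma_x^4h^2r}$ for the same $h$. Markov's inequality with $h=\pm1/(800\sigma_x^4)$ yields
$$
\Pr\big(|v^\top Wv|>r/4\big)\le2e^{-r/(6400\sigma_x^4)}\le2e^{-15r/b}.
$$
The unit sphere of $\mathbb R^d$ has a $1/4$-net $\mathcal N$ of at most $9^d$ points, and every symmetric matrix $W$ satisfies $\|W\|\le2\max_{v\in\mathcal N}|v^\top Wv|$ [8, Lemmas 5.2 and 5.4]. Since $r/b\ge d\ge1$, a union bound gives
$$
\Pr\big(\|W\|>r/2\big)\le2\cdot9^de^{-15r/b}\le e^{-r/b}/6. \qquad ∎
$$
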